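# The Price of Optimal Value Estimation in Maximum Entropy Monte-Carlo Planning

Claude

*Autonomous unpublished manuscript*

## Abstract

Maximum entropy tree search rests on two guarantees. Its bandit rule estimates the softmax value with the optimal asymptotic constant, and its probability of choosing a wrong root action decays almost exponentially in the budget $t$. We determine how far any planner can improve the second guarantee while keeping the first, on a fixed tree with Gaussian returns of variance $\sigma^2$ and a unique best root action.

When the leaf means are unrestricted, no consistent planner with the optimal constant fails with exponentially small probability. We also find the exact trade-off. Consider uniformly consistent planners that know $t$ and have mean squared error at most $\sigma^2/(t-m)$ everywhere, where $\log t\ll m\ll t$. At temperature $\tau$, their best failure probability, in the worst case over a small neighbourhood of an instance, is

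$$\exp\Big\{-(1+o(1))\frac{\tau^2}{2\sigma^2}\,m\log^2\frac tm\Big\}.$$

When the means are known to lie in $[0,1]$, exponential decay is possible. The best exponent is then $e^{-(r_{\rm alt}+o(1))/\tau}$ as $\tau\to0$, where $r_{\rm alt}$ is the largest mean below a suboptimal root action. The conflict is caused by the choice of entropy: with unrestricted means and Tsallis entropy of order $\alpha\in(0,1]$, optimal estimation and exponential decay are compatible if and only if $\alpha\le1/2$.

## 1 Introduction

A Monte-Carlo planner uses its simulations both to evaluate states and to choose an action. The MENTS algorithm of Xiao, Mei, Huang, Schuurmans and Müller [18] connects these tasks. Its tree policy is a bandit rule, E2W, whose mean squared error for the softmax value matches a lower bound including the leading constant. Its failure probability at the root is bounded by $Ct\exp\{-t/(\log t)^3\}$, compared with a polynomial bound for UCT [13]. Optimal value estimation is offered as one reason for this improvement.

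On a fixed tree, uniform sampling fails with probability $e^{-\Omega(t)}$, but it does not have the optimal estimation constant. One might hope that a better planner removes the logarithms from the MENTS bound and keeps that constant.

We show that this is impossible for Gaussian returns with unrestricted means. An optimal estimator must sample each action in proportion to its softmax probability. If the best action appears too low by $x$, it receives a fraction of order $e^{-x/\tau}$ of the budget. This illusion persists with probability roughly $\exp\{-t\,e^{-x/\tau}x^2/(2\sigma^2)\}$, and the coefficient of $t$ vanishes as $x$ grows. Protection against the illusion requires simulations that contribute little to the value estimate.

We make three contributions, all asymptotic in the budget on a fixed tree.

- We identify the best failure exponent compatible with optimal estimation, for a general class of smooth backups and for both bounded and unrestricted means.
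- For unrestricted means, we determine what a planner gains by giving up the equivalent of $m$ simulations. The leading constant is exact for softmax backups at every depth, and for Tsallis backups of order $\alpha\in(1/2,1)$ in bandits.
- We show that the conflict disappears exactly when the regularized policy has a tail at least as heavy as $1/x^2$.

The lower bounds cover adaptive, randomized planners with biased estimators. They are matched by a three-stage planner that knows its budget.

## 2 Background

### 2.1 Online Planning in a Search Tree

We use a complete deterministic tree with branching factor $A\ge2$, depth $H\ge1$ and $K=A^H$ leaves, as in the synthetic experiments of [18]. The case $H=1$ is a bandit. A simulation selects a leaf $\ell$ and observes an independent return $\mathcal N(r_\ell,\sigma^2)$, with $\sigma$ known. The unknown mean vector $r$ belongs to a known set $\Theta$, which is either $\mathbb R^K$ or $[0,1]^K$.

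A *planner* is given $t$ and performs $t$ simulations, $N_\ell$ of them at leaf $\ell$. It outputs a value estimate $V_t$ and a root action $a_t$. Unless stated otherwise, limits are taken as $t\to\infty$ with the tree, the backup and $\sigma$ fixed.

### 2.2 Regularized Backups

A *link* is a smooth, integrable function $\psi:[0,\infty)\to(0,1]$ with $\psi(0)=1$ and $-\psi/\tau\le\psi'<0$ for some $\tau>0$. A leaf has value $r_\ell$. A node whose children have values $q$ has value

$$\max_p\{p\cdot q+\Omega(p)\},\qquad \Omega(p)=\sum_a\int_0^{p_a}\psi^{-1}(s)\,ds-\int_0^1\psi^{-1}(s)\,ds,$$

where $p$ ranges over distributions on the children. The maximizer is $p_a=\psi(\mu-q_a)$, with $\mu$ chosen to normalize it. The main examples are

$$\psi_1(x)=e^{-x/\tau},\qquad \psi_\alpha(x)=\Big(1+\frac{(1-\alpha)x}{\tau}\Big)^{-1/(1-\alpha)}\quad(0<\alpha<1).$$

The first gives Shannon entropy and the softmax backup $\tau\log\sum_a e^{q_a/\tau}$ of MENTS. The second gives the Tsallis entropy $\Omega(p)=\tau(\sum_ap_a^\alpha-1)/(\alpha(1-\alpha))$.

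Write $V(r)$ for the root value and $Q_a(r)$ for the value of the root's child $a$. Let $\pi_\ell(r)$ be the probability of reaching $\ell$ by following the maximizers. For a set of leaves $S$, put $\pi_S=\sum_{\ell\in S}\pi_\ell$ and $N_S=\sum_{\ell\in S}N_\ell$.

As in the analysis of MENTS, the best action is $a^*=\arg\max_aQ_a(r)$. Let $\Delta(r)$ be the gap between the two largest $Q_a(r)$. For the links $\psi_\alpha$ and small $\tau$, the action $a^*$ is also the unregularized best action whenever the latter is unique.

### 2.3 Measures of Performance

Let

$$\mathcal E_t(r)=\mathbb E_r(V_t-V(r))^2,\qquad \delta_t(r)=\mathbb P_r(a_t\ne a^*),\qquad \delta_t(\mathcal C)=\sup_{r\in\mathcal C}\delta_t(r).$$

A planner is *efficient* if $\limsup t\mathcal E_t(r)\le\sigma^2$ for each $r\in\Theta$. This is the optimal constant of [18], expressed for $V$ rather than for $U=e^{V/\tau}$. Our results on efficient softmax planners hold on either scale (Appendices A.2 and B.1).

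Borrowing a term from [11], we say that a planner has *deficiency at most* $m=m(t)$ if $\sup_{r\in\Theta}\mathcal E_t(r)\le\sigma^2/(t-m)$ for all large $t$.

A planner is *consistent* if $\mathbb P_r(Q_{a_t}(r)\le\max_aQ_a(r)-\epsilon)\to0$ for every $\epsilon>0$ and $r\in\Theta$. It is *uniformly consistent* if the convergence is uniform in $r$. This excludes planners that simply guess an action.

## 3 Lower Bounds from Value Estimation

We first show that an accurate value estimate constrains the allocation, and then turn this constraint into bounds on failure. The proofs are in the appendices. A *cube* is always closed and axis-parallel, with positive side length.

### 3.1 An Allocation Inequality

**Theorem 1.** *Let $\mathcal C\subset\Theta$ be a cube of side $w$, let $B=40K\sigma^2/w^2$, and let $0\le m<t$. There is a probability distribution on $\mathcal C$, depending only on $\mathcal C$, with the following property. If $\mathcal E_t\le\sigma^2/(t-m)$ on $\mathcal C$, then for every set of leaves $S$, the average $n$ of $\mathbb E_\lambda N_S$ and the average $y$ of $t\pi_S(\lambda)$ satisfy*

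$$(n-y)_+^2\le(m+B)(n+B).$$

This is a finite-sample form of the observation in [18] that optimal estimation forces the visit frequencies towards the softmax policy. Let $\nu_m(y)$ be the solution $\nu\ge m$ of

$$\nu-\sqrt{m\nu}=y.$$

Up to the constant $B$, a set that the regularized policy would visit $y$ times can be visited at most $\nu_m(y)$ times on average.

### 3.2 Limits on the Failure Probability

For $r$ with $\Delta(r)>0$, let $\mathrm{Alt}(r)$ consist of the $\lambda\in\Theta$ with $\max_{a\ne a^*}Q_a(\lambda)\ge Q_{a^*}(\lambda)$, where $a^*$ is the best action at $r$. Define

$$D(\lambda,r)=\frac1{2\sigma^2}\sum_\ell\pi_\ell(\lambda)(\lambda_\ell-r_\ell)^2,\qquad \Gamma(r)=\inf_{\lambda\in\mathrm{Alt}(r)}D(\lambda,r).$$

**Theorem 2.** *For any link and either choice of $\Theta$, every efficient and consistent planner satisfies*

$$\limsup_{t\to\infty}\frac1t\log\frac1{\delta_t(r)}\le\Gamma(r)$$

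*at every $r\in\Theta$ with $\Delta(r)>0$.*

Both assumptions on the planner are only pointwise. We will see that $\Gamma\equiv0$ on $\mathbb R^K$ when $\alpha>1/2$, so a finer scale is needed there. Define

$$\Phi_1(t,m)=\frac{\tau^2}{2\sigma^2}\,m\log^2\frac tm,\qquad \Phi_\alpha(t,m)=\frac{c_\alpha\tau^2}{2\sigma^2}\,t^{2-2\alpha}m^{2\alpha-1}\quad(\tfrac12<\alpha<1),$$

where $c_\alpha=\alpha^{2\alpha}(1-\alpha)^{2\alpha-4}(2\alpha-1)^{2-4\alpha}$.

**Theorem 3.** *Let $\Theta=\mathbb R^K$ and $\psi=\psi_\alpha$ with $1/2<\alpha\le1$. Let $m\to\infty$ and $m=o(t)$. For every uniformly consistent planner with deficiency at most $m$, and every cube $\mathcal C$ on which $\Delta>0$,*

$$\delta_t(\mathcal C)\ge\exp\{-(1+o(1))\Phi_\alpha(t,m)\}.$$

## 4 A Planner on the Frontier

Our planner, *Pilot–Audit–Track* (PAT), spends almost all of its allowed deficiency on checking one leaf that looks very poor. If the check contradicts the earlier data, PAT switches to uniform sampling. The switch is rare enough that its effect on the mean squared error is negligible.

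### 4.1 Algorithmic Design

The parameters are constants $\theta\in[1/2,1)$ and $M\ge0$, and a sequence $m$ with $m/\log t\to\infty$ and $m/t\to0$. Put

$$n_0=\lceil\sqrt{m\log t}\,\rceil,\quad \gamma=4\sigma\sqrt{\frac{\log t}{n_0}},\quad \rho=\Big(\frac{\log t}m\Big)^{1/4}+\Big(\frac mt\Big)^{1/2},\quad m'=\frac m{1+\sqrt\rho}.$$

Ties are broken in a fixed order.

1. **Pilot.** Sample each leaf $n_0$ times. Let $\lambda$ be the vector of sample means, and let $p=\pi(\lambda)$.

2. **Audit.** If some leaves have $tp_\ell\le Mm$, let $b$ be the one among them with the largest $p_\ell$, and bring its count to $\lceil\nu_{m'}(tp_b)\rceil$. Bring every other count to $\max\{n_0,\lceil\theta tp_\ell\rceil\}$. Call the resulting counts $N'_\ell$ and the sample means $\lambda'$.

   Raise an *alarm* if $\|\lambda'-\lambda\|_\infty>2\gamma$, or if $\lambda'$ is farther than $\gamma$ from $\Theta$ in this norm. After an alarm, divide the remaining budget evenly among the leaves and recommend the best action for the final sample means.

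3. **Track.** If there is no alarm, recommend the best action for $\lambda'$. Let $j$ maximize $p_\ell$. Bring the count of each $\ell\notin\{b,j\}$ to $\max\{N'_\ell,\lfloor t\pi_\ell(\lambda')\rfloor\}$, and give all remaining simulations to $j$.

In both cases $V_t=V(\hat r)$, the ordinary backup of the final sample means $\hat r$. Appendix B.1 checks that the schedule is feasible for large $t$.

### 4.2 Theoretical Analysis

**Theorem 4.** *For any link and either choice of $\Theta$, PAT is efficient and uniformly consistent. For $\Theta=\mathbb R^K$, it has deficiency at most $m$.*

**Theorem 5.**

*(a) For any link, either choice of $\Theta$, and every $r\in\Theta$ with $\Delta(r)>0$, PAT satisfies*

$$\liminf_{t\to\infty}\frac1t\log\frac1{\delta_t(r)}\ge\min\Big\{\theta\,\Gamma(r),\ \frac{(1-\theta)\Delta(r)^2}{8K\sigma^2}\Big\}.$$

*For each such $r$, the supremum of the left side over all efficient and consistent planners is exactly $\Gamma(r)$.*

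*(b) Let $\Theta=\mathbb R^K$ and $\psi=\psi_\alpha$ with $1/2<\alpha\le1$. Take $\theta=1/2$ and $M=8^{1/(2\alpha-1)}$. For every cube $\mathcal C$ on which $\Delta>0$, there is $c>0$ such that PAT satisfies*

$$\delta_t(\mathcal C)\le\exp\{-(c-o(1))\Phi_\alpha(t,m)\}.$$

*If $\alpha=1$ or $H=1$, then $c=1$.*

**Remark.** Theorems 3–5 identify the softmax frontier on $\mathbb R^K$, including its leading constant. That constant does not depend on the gap, the depth or the branching factor, although the lower-order terms may. Given any $g(t)=o(t)$, the choice $m=\max\{g(t),\sqrt t\}$ yields an efficient planner with failure probability eventually below $e^{-g(t)}$. So the speed $t/(\log t)^3$ can be replaced by any sublinear speed, and by no linear one.

## 5 Related Work

The closest work is [18], which introduced the softmax bandit and the two guarantees compared here. Dam et al. [5, 6] extend MENTS to convex regularizers, including Tsallis entropies, and state failure bounds at the same speed. Painter et al. [16] state exponential bounds for MENTS and its variants in MDPs with deterministic rewards, where returns are bounded. Luong et al. [15] allocate samples to reduce the variance of a softmax value. They obtain exponential failure bounds for bounded observations, where the softmax weights are bounded below. Baharav et al. [2] study adaptive estimation of smooth functions of arm means. These papers analyse particular algorithms, and we know of no earlier bound on the failure probability of every efficient planner.

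Conflicts between other bandit objectives are well known. Regret conflicts with identification [4, 20] and with estimation [7], and regret-optimal algorithms have heavy-tailed regret [8]. Both of our objectives are pure exploration objectives. Order $1/2$ is also distinguished in regret minimization [1, 21], and Zhan et al. [19] give polynomial identification bounds for Tsallis-INF. Our threshold concerns a different question, the estimation of a value at fixed temperature.

Several tools are borrowed. Theorem 1 uses the van Trees method [9], with an optimized direction of differentiation. The change of measure is standard [12], and expressions like $\Gamma$, with the allocation evaluated at the alternative, appear in fixed-budget identification [14, 17]. The use of three stages for second-order accuracy follows Hall [10]. The orthogonality argument in Theorem 4 is a form of Basu's argument [3].

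## 6 Examples

We now evaluate $\Gamma$ for specific backups.

**Theorem 6.**

*(a) Let $\Theta=\mathbb R^K$ and $\Delta(r)>0$. Then $\Gamma(r)>0$ if and only if $\liminf_{x\to\infty}x^2\psi(x)>0$. For $\psi_\alpha$, this holds exactly when $\alpha\le1/2$.*

*(b) Let $H=1$, $\alpha=1/2$ and $\Delta(r)>0$. Then $\Gamma(r)\ge\sigma^{-2}\min\{2\tau^2,\Delta(r)^2/(8K)\}$.*

*(c) Let $\Theta=[0,1]^K$ and $\alpha=1$. Suppose the largest leaf mean occurs below only one root action, and let $r_{\rm alt}$ be the largest mean below the other actions. Then $\Gamma(r)\le Ke^{-r_{\rm alt}/\tau}/(2\sigma^2)$ whenever that action is the unique $a^*$, and $\tau\log\Gamma(r)\to-r_{\rm alt}$ as $\tau\to0$.*

**A compatible backup.** Take a bandit with $\alpha=1/2$ and $\tau\ge\Delta/(4\sqrt K)$. With $\theta=1/2$, PAT is efficient and has failure exponent at least $\Delta^2/(16K\sigma^2)$. This is within a factor of four of the exponent $\Delta^2/(4K\sigma^2)$ of uniform sampling.

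**Bounded means.** The bandit model of [18] has means in $[0,1]$, and its value estimation experiments use $\tau=0.01$. Take this temperature, $\sigma=1$, and two arms with means $1$ and $0.9$. Uniform sampling has exponent $1/800$. Every efficient and consistent softmax planner has exponent at most $e^{-90}$.

Table 1: Optimal $\log(1/\delta_t(\mathcal C))$ for uniformly consistent planners on $\mathbb R^K$ with deficiency at most $m$, where $\log t\ll m\ll t$.

| Backup | Bandits | Deeper trees |
|---|---|---|
| Softmax | $(1+o(1))\Phi_1(t,m)$ | $(1+o(1))\Phi_1(t,m)$ |
| Tsallis, $1/2<\alpha<1$ | $(1+o(1))\Phi_\alpha(t,m)$ | $\Phi_\alpha(t,m)$ up to a constant factor |

## 7 Conclusion

Optimal softmax estimation limits how reliably a planner can choose its action. For Gaussian returns on a fixed tree, we found the best compatible failure exponent. For unrestricted means, we found the exact benefit of a small loss in accuracy, and showed that Tsallis entropy of order at most $1/2$ restores exponential decay at no first-order cost in estimation. We have not determined the sharp Tsallis constant on deeper trees, the frontier for $m=O(\log t)$, or whether the frontier can be reached without knowing $t$.

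## A Proofs for the Lower Bounds

We use two deterministic lemmas, proved in Appendix D.

**Lemma 1.** *There are constants $C_0$ and $\kappa$ such that the following hold for all $\lambda\in\mathbb R^K$.*

*(a) Each node value is smooth, is strictly increasing in each leaf mean below the node, and commutes with adding a constant to all means. It is therefore 1-Lipschitz in $\|\cdot\|_\infty$. Moreover, $\nabla V=\pi$.*

*(b) Let $\Lambda_v$ be the largest leaf mean below $v$. The value of $v$ lies in $[\Lambda_v,\Lambda_v+C_0]$. The edge $v\to v'$ has probability $\psi(z)$ for some $z\ge0$ with $|z-(\Lambda_v-\Lambda_{v'})|\le C_0$.*

*(c) Each $\log\pi_\ell$ is $\kappa$-Lipschitz in $\|\cdot\|_\infty$, and $|\partial_i\pi_\ell|\le\kappa\sqrt{\pi_i\pi_\ell}$.*

*(d) For $R>0$, put $c_0=\psi(2R+C_0)^H$ and $c_*=\psi(2R+C_0)^{H-1}$, and call a leaf* low *if $\lambda_\ell<-R$. A leaf with the largest mean has $\pi_\ell\ge c_0$. If $\max_\ell\lambda_\ell\le R$, then every leaf that is not low has $\pi_\ell\ge c_0$, and a low leaf with the largest mean among low leaves has*

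$$\pi_\ell\ge c_*\,\psi(R+C_0+|\lambda_\ell|).$$

**Lemma 2.** *Let $\psi=\psi_\alpha$ with $1/2<\alpha\le1$, and set $\psi^{-1}(s)=0$ for $s>1$. Let $m\to\infty$ and $m=o(t)$, write $\Phi=\Phi_\alpha(t,m)$, and fix $B,C\ge0$.*

*(a) There are $y_t>0$ with $y_t=o(t)$ and*

$$\nu_{m+B}(y_t+B)\,\big(\psi^{-1}(y_t/t)+C\big)^2=(1+o(1))\,2\sigma^2\Phi.$$

*(b) Let $M=8^{1/(2\alpha-1)}$ and $c\in(0,1]$, and let $m'\le m$ satisfy $m'/m\to1$. Put $k(y)=\nu_{m'}(y)$ for $y\le Mm$ and $k(y)=y/2$ otherwise. Then*

$$\inf_{y>0}\ k(y)\max\{1,\psi^{-1}(y/(ct))-C\}^2\ge(c^{2-2\alpha}-o(1))\,2\sigma^2\Phi.$$

We also use the change-of-measure inequality [12, Lemma 1]. For any event $E$ determined by the planner's history,

$$\mathrm{kl}(\mathbb P_\lambda(E),\mathbb P_r(E))\le\frac1{2\sigma^2}\sum_\ell\mathbb E_\lambda[N_\ell](\lambda_\ell-r_\ell)^2,$$

where $\mathrm{kl}$ is binary relative entropy. Since $\mathrm{kl}(p,q)\ge p\log(1/q)-\log2$, taking $a^*$ to be the best action at $r$ gives

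$$\mathbb P_\lambda(a_t\ne a^*)\log\frac1{\delta_t(r)}\le\frac1{2\sigma^2}\sum_\ell\mathbb E_\lambda[N_\ell](\lambda_\ell-r_\ell)^2+\log2.\tag{1}$$

### A.1 Proof of Theorem 1

Let $\varphi$ be the product of squared-cosine densities on the sides of $\mathcal C$, each vanishing only at the endpoints. Each factor has Fisher information at most $40/w^2$. Draw $\lambda\sim\varphi$ and run the planner, which selects leaves $\ell_s$ and observes returns $X_s$. We may clip $V_t$ to the range of $V$ on $\mathcal C$, so assume that it is bounded.

For $c\ge0$, let $v=\mathbf 1-c\mathbf 1_S$. The derivative of the joint log-density in direction $v$ is

$$Z=v\cdot\nabla\log\varphi(\lambda)+\sigma^{-2}\sum_{s=1}^tv_{\ell_s}(X_s-\lambda_{\ell_s}).$$

The planner's selection probabilities do not contribute, since they depend only on the history. Integration by parts in $\lambda$ gives

$$\mathbb E[(V_t-V(\lambda))Z]=\mathbb E[v\cdot\nabla V(\lambda)]=1-cy/t.$$

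Given $\lambda$, the sum in $Z$ has martingale-difference terms. Also $\|v\|_2^2\le K(1+c^2)$. Hence

$$\sigma^2\mathbb EZ^2\le B(1+c^2)+t-n+(1-c)^2n=t+B-2cn+c^2(n+B).$$

By Cauchy–Schwarz and the assumed risk bound, the right side is at least

$$(t-m)(1-cy/t)^2\ge t-m-2cy.$$

Thus $2c(n-y)-c^2(n+B)\le m+B$. Take $c=(n-y)_+/(n+B)$. ∎

With $c=0$, the same computation gives $\sup_{\mathcal C}\mathcal E_t\ge\sigma^2/(t+B)$ for every planner. This justifies the benchmark $\sigma^2/t$ for all our backups.

### A.2 Proof of Theorem 2

Let $S$ be the set of leaves below $a^*$. Interior points of $\Theta$ at which $a^*$ is strictly suboptimal are dense in $\mathrm{Alt}(r)$. On $\mathbb R^K$, lower the coordinates in $S$ slightly. On $[0,1]^K$, move slightly towards the corner $\mathbf 1-\mathbf 1_S$, and then perturb into the interior. The first move breaks any tie with $a^*$ by strict monotonicity. It therefore suffices to bound the exponent by $D(\lambda^\circ,r)$ for each such interior point $\lambda^\circ$.

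Fix $\eta\in(0,1)$. Choose a cube in $\Theta$ around $\lambda^\circ$ on which $a^*$ is strictly suboptimal, and on which each $\pi_\ell(\lambda)$ and each $(\lambda_\ell-r_\ell)^2$ varies by at most $\eta$. Let $F_T$ consist of the points of this cube at which

$$\mathcal E_t(\lambda)\le\frac{\sigma^2}{(1-\eta)t}\quad\text{and}\quad\mathbb P_\lambda(a_t=a^*)\le\eta\qquad\text{for all }t\ge T.$$

The likelihood is continuous in $\lambda$, so both left sides are lower semicontinuous by Fatou's lemma. Thus each $F_T$ is closed. By efficiency and consistency, these sets cover the cube. By the Baire category theorem, some $F_T$ contains a smaller cube $\mathcal C$.

For $t\ge T$, apply Theorem 1 on $\mathcal C$ to each single leaf, with $m=\eta t$. The average of $\mathbb E_\lambda N_\ell/t$ is at most $\pi_\ell(\lambda^\circ)+\eta+\sqrt\eta+o(1)$. Averaging (1) yields

$$(1-\eta)\limsup_{t\to\infty}\frac1t\log\frac1{\delta_t(r)}\le\frac1{2\sigma^2}\sum_\ell\big(\pi_\ell(\lambda^\circ)+\eta+\sqrt\eta\big)\big((\lambda^\circ_\ell-r_\ell)^2+\eta\big).$$

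Let $\eta\to0$. ∎

Suppose instead that a softmax planner has an estimate $U_t$ with $\limsup t\,\mathbb E(U_t-U)^2\le\sigma^2U^2/\tau^2$ at every instance, as in [18]. Clip $U_t$ to the range $[U_-,U_+]$ of $U$ on the first cube, and take $\tau\log$ of the result. This estimator has $\limsup t\mathcal E_t\le\sigma^2(U_+/U_-)^2$ on the cube. For a small cube this is less than $\sigma^2/(1-\eta)$, so the same proof applies.

### A.3 Proof of Theorem 3

The best action $a^*$ is the same throughout $\mathcal C$, because $\mathcal C$ is connected. Let $S$ be its set of leaves, and put $\mathcal C_x=\mathcal C-x\mathbf 1_S$. By Lemma 1(b), there is a constant $C$ such that, for $x>C$ and $\lambda\in\mathcal C_x$, the action $a^*$ is suboptimal by at least $x-C$ and $\pi_S(\lambda)\le\psi(x-C)$.

Take $y_t$ from Lemma 2(a) and set $x=\psi^{-1}(y_t/t)+C$, which tends to infinity. Theorem 1 on $\mathcal C_x$ gives

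$$(n+B)-\sqrt{(m+B)(n+B)}\le y_t+B,$$

so $n\le\nu_{m+B}(y_t+B)$.

Apply (1) to each pair $\lambda\in\mathcal C_x$ and $r=\lambda+x\mathbf 1_S\in\mathcal C$. By uniform consistency, $\mathbb P_\lambda(a_t\ne a^*)\to1$ uniformly on $\mathcal C_x$. Using $\delta_t(r)\le\delta_t(\mathcal C)$ and averaging,

$$(1-o(1))\log\frac1{\delta_t(\mathcal C)}\le\frac{nx^2}{2\sigma^2}+\log2\le(1+o(1))\Phi_\alpha(t,m).\qquad∎$$

## B Proofs for the Planner

Attach an infinite sequence of independent returns to each leaf. Let $e_\ell(k)$ be the mean of the first $k$ returns of $\ell$, minus $r_\ell$. Throughout, $t$ is sufficiently large.

### B.1 Proof of Theorem 4

Constants in this proof do not depend on $r$. Note that $\rho\to0$, $\gamma=O(\rho)$ and $\log t\le n_0=O(\rho^2m)$.

**Feasibility.** We have $\max\{m',y\}\le\nu_{m'}(y)\le m'+2y$. So the first two stages use $\theta t+O(m)$ simulations, and $N'_\ell\ge\max\{n_0,\theta tp_\ell\}$ for every leaf.

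Without an alarm, Lemma 1(c) gives $\pi_\ell(\lambda')/p_\ell\in[e^{-2\kappa\gamma},e^{2\kappa\gamma}]$. Hence $\theta p_\ell\le\pi_\ell(\lambda')$, and

$$|N_\ell-t\pi_\ell(\lambda')|\le n_0\qquad(\ell\notin\{b,j\}).\tag{2}$$

Since $p_j\ge1/K$, we have $j\ne b$ and $N_j=t\pi_j(\lambda')+O(m)\ge N'_j$. The schedule is therefore feasible.

**Consistency.** Let $G$ be the event that $|e_\ell(k)|\le4\sigma\sqrt{(\log t)/k}$ for all $\ell$ and all $k\le t$. Then $\mathbb P(G^c)\le2Kt^{-7}$. On $G$, the vectors $\lambda,\lambda',\hat r$ are all within $\gamma$ of $r$. So there is no alarm, and the recommendation is suboptimal by at most $2\gamma$. This proves uniform consistency.

**Decomposition of the error.** Write $\pi_\ell=\pi_\ell(r)$, $e_\ell=e_\ell(N_\ell)$ and $d_\ell=N_\ell-t\pi_\ell$. Define

$$\xi=\sum_\ell N_\ell e_\ell,\qquad W=t(V_t-V(r))-\xi.$$

The variable $\xi$ is the total noise in the $t$ simulations, so $\xi\sim\mathcal N(0,t\sigma^2)$. We show that $\|W\|_2\le\sigma\sqrt m$, where $\|\cdot\|_q$ now denotes the $L^q$ norm.

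Let $k_\ell=\max\{n_0,\lceil t\pi_\ell/3\rceil\}$ and $Z_\ell=\sqrt{k_\ell}\sup_{k\ge k_\ell}|e_\ell(k)|$. Sample means form a reversed martingale, so Doob's inequality gives $\|Z_\ell\|_4\le2\sigma$.

On $G$ we have $N_\ell\ge N'_\ell\ge k_\ell$. Taylor's theorem and Lemma 1(c) then give

$$|W|\le\sum_\ell|d_\ell e_\ell|+Ct\sum_\ell\pi_\ell e_\ell^2\le\sum_\ell|d_\ell e_\ell|+3C\sum_\ell Z_\ell^2.\tag{3}$$

Lemma 1(c) also gives, on $G$,

$$t|\pi_\ell(\lambda')-\pi_\ell|\le Ct\sum_i\sqrt{\pi_\ell\pi_i}\sqrt{\frac{\log t}{t\pi_i}}=O\big(\sqrt{t\pi_\ell\log t}\big).\tag{4}$$

We bound the terms $|d_\ell e_\ell|$ on $G$ in three cases.

- If $\ell\notin\{b,j\}$, then (2) and (4) give $|d_\ell e_\ell|\le C(\sqrt{n_0}+\sqrt{\log t})Z_\ell=O(\rho\sqrt m)Z_\ell$.

- If there is an audited leaf, then $N_b\ge m'$ and $t|p_b-\pi_b|=O(\gamma m)$. The definition of $\nu$ gives $|d_b|\le\sqrt{m'N_b}+1+O(\gamma m)$. Therefore
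$$|d_be_b|\le\big(\sqrt{m'}+O(\rho\sqrt m)\big)\sqrt{N_b}\,|e_b|.$$

- Since $\sum_\ell d_\ell=0$, we have $|d_j|=O(m+\sqrt{t\log t})$. Also $k_j\ge t/(4K)$. Thus $|d_je_j|\le O(\rho\sqrt m)Z_j$.

Both $b$ and the count $N'_b$, which equals $N_b$ on $G$, are determined by the pilot. The noise collected at $b$ during the audit, divided by $\sqrt{N'_b}$, therefore has $L^2$ norm at most $\sigma$. The pilot noise at $b$, divided by $\sqrt{N'_b}$, has norm at most $\sigma\sqrt{Kn_0/m'}=O(\rho)$. Combining these bounds in (3),

$$\|W\mathbb I_G\|_2\le\sigma\sqrt{m'}+O(\rho\sqrt m).$$

On every outcome, $|W|\le2t\max_\ell\sup_k|e_\ell(k)|$. Hölder's and Doob's inequalities give $\|W\mathbb I_{G^c}\|_2=O(t\cdot t^{-7/4})$. Consequently

$$\|W\|_2\le\sigma\sqrt m\,\big((1+\sqrt\rho)^{-1/2}+O(\rho)\big)\le\sigma\sqrt m.$$

Efficiency follows from the triangle inequality.

**Orthogonality.** Let $\Theta=\mathbb R^K$. Hold $r$ fixed and regard $W$ as a function of the history. Adding $u$ to every return changes none of PAT's choices, and adds $tu$ to both $tV_t$ and $\xi$. So $W$ has the same law under $r+u\mathbf 1$ as under $r$. In terms of the likelihood ratio,

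$$\mathbb E_r\big[W\exp\{u\xi/\sigma^2-tu^2/(2\sigma^2)\}\big]=\mathbb E_rW.$$

We may differentiate at $u=0$, since $W\in L^2$ and $\xi$ is Gaussian. This gives $\mathbb E_r[W\xi]=0$, and hence

$$\mathcal E_t(r)=\frac{\sigma^2t+\mathbb E_rW^2}{t^2}\le\frac{\sigma^2(t+m)}{t^2}\le\frac{\sigma^2}{t-m}.\qquad∎$$

The estimate $U_t=e^{V_t/\tau}$ is efficient on the scale of [18] as well. Put $X=(V_t-V(r))/\tau$. On $G$, $|e^X-1|\le e^{\gamma/\tau}|X|$. Also $\mathbb Ee^{4|X|}\le\sum_\ell\sum_{k\le t}\mathbb Ee^{4|e_\ell(k)|/\tau}=O(t)$. By Cauchy–Schwarz, $G^c$ contributes only $O(t^{-3})$ to $\mathbb E(e^X-1)^2$.

### B.2 Proof of Theorem 5(a)

After an alarm, each leaf receives at least $(1-\theta-o(1))t/K$ simulations. A wrong recommendation requires $\|\hat r-r\|_\infty\ge\Delta/2$. A union bound over leaves and counts shows that an alarm followed by failure has probability at most

$$\exp\{-(1-\theta-o(1))\,t\Delta^2/(8K\sigma^2)\}.$$

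If PAT fails without an alarm, then $\lambda'$ is within $\gamma$ of $\Theta$, and some $a\ne a^*$ has $Q_a(\lambda')\ge Q_{a^*}(\lambda')$. Hence $D(\lambda',r)\ge\Gamma(r)-o(1)$, directly on $\mathbb R^K$ and by compactness on $[0,1]^K$. Since $N'_\ell\ge\theta e^{-2\kappa\gamma}t\pi_\ell(\lambda')$,

$$\frac1{2\sigma^2}\sum_\ell N'_\ell\,e_\ell(N'_\ell)^2\ge(\theta\Gamma(r)-o(1))\,t.$$

There are at most $t^K$ count vectors. For each deterministic one, the left side is half of a $\chi^2_K$ variable. The probability of failure without an alarm is therefore at most $\exp\{-(\theta\Gamma(r)-o(1))t\}$. This proves the displayed bound.

For the last claim, fix an action and modify PAT to recommend it after every alarm. Alarms have probability at most $2Kt^{-7}$, so the modified planner is still efficient and consistent. Wherever the fixed action is uniquely best, its exponent is at least $\theta\Gamma(r)$. Let $\theta\uparrow1$ and apply Theorem 2. ∎

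### B.3 Proof of Theorem 5(b)

Choose $R$ with $\|r\|_\infty\le R-2$ on $\mathcal C$, and let $\Delta_0=\min_{\mathcal C}\Delta>0$. Take $c_0$ and $c_*$ from Lemma 1(d). Assume that $2\gamma\le1$ and $Mm<c_0t$.

Let $E$ be the event that $|e_\ell(k)|\ge\min\{1,\Delta_0/2\}$ for some leaf $\ell$ and some $k$ between $t\min\{c_0/2,1/(3K)\}$ and $t$. Then $\mathbb P_r(E)=e^{-\Omega(t)}$ uniformly on $\mathcal C$.

Suppose PAT fails outside $E$. Three facts follow.

- There was no alarm, since an alarm gives every leaf at least $t/(3K)$ simulations.
- We have $\max_\ell\lambda_\ell\le R$. Otherwise the highest leaf would have $N'_\ell\ge c_0t/2$ and $\lambda'_\ell>R-1\ge r_\ell+1$.
- Some leaf is low for $\lambda$. Otherwise every $N'_\ell\ge c_0t/2$, and the recommendation would be correct.

Let $\ell$ be the highest low leaf. If $tp_\ell>Mm$, put $i=\ell$. Otherwise there is an audited leaf, and we put $i=b$. In this second case $p_\ell\le p_b\le Mm/t<c_0$, so $b$ is low too, and $|\lambda_b|\ge|\lambda_\ell|$.

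In both cases, Lemma 1(d) shows that $y=tp_i$ satisfies

$$y\ge c_*t\,\psi(R+C_0+|\lambda_i|),$$

and the audit ensures $N'_i\ge k(y)$, with $k$ as in Lemma 2(b). Because there was no alarm,

$$|e_i(N'_i)|\ge|\lambda_i|-R+1\ge\max\{1,\psi^{-1}(y/(c_*t))-2R-C_0\}.$$

Lemma 2(b) now gives $N'_i\,e_i(N'_i)^2\ge(c_*^{2-2\alpha}-o(1))\,2\sigma^2\Phi_\alpha$. A union bound over leaves and counts yields

$$\delta_t(\mathcal C)\le e^{-\Omega(t)}+2Kt\exp\{-(c_*^{2-2\alpha}-o(1))\Phi_\alpha(t,m)\}.$$

Since $\log t\ll\Phi_\alpha\ll t$, the theorem holds with $c=c_*^{2-2\alpha}$. This equals $1$ when $\alpha=1$ or $H=1$. ∎

## C Proof of Theorem 6

Let $S$ be the set of leaves below $a^*$.

**(a)** For large $x$, the point $\lambda=r-x\mathbf 1_S$ belongs to $\mathrm{Alt}(r)$. By Lemma 1(b), $D(\lambda,r)\le x^2\psi(x-C)/(2\sigma^2)$ for a constant $C$. So $\liminf x^2\psi(x)=0$ implies $\Gamma(r)=0$.

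Conversely, suppose the limit inferior is positive. Apply Lemma 1(d) with $R=\|r\|_\infty+1$ to any $\lambda\in\mathrm{Alt}(r)$.

- If $\max_\ell\lambda_\ell>R$, the highest leaf contributes at least $c_0$ to $2\sigma^2D$.
- If $\|\lambda\|_\infty\le R$, some leaf contributes at least $c_0\Delta^2/4$, since $\|\lambda-r\|_\infty\ge\Delta/2$.
- Otherwise the highest low leaf has $x=|\lambda_\ell|>R$ and $|\lambda_\ell-r_\ell|\ge x/R$. It contributes at least $c_*\psi(R+C_0+x)x^2/R^2$.

All three bounds are bounded away from zero. Finally, $\psi_\alpha(x)$ has order $x^{-1/(1-\alpha)}$ for $\alpha<1$, while $\psi_1$ decays exponentially.

**(b)** Here $\pi_\ell(\lambda)=4\tau^2/(\tilde\mu-\lambda_\ell)^2$ with $\tilde\mu=\mu+2\tau$. Put $s=\min\{1,\Delta/(4\tau\sqrt K)\}$. Suppose that some $\lambda\in\mathrm{Alt}(r)$ has $D(\lambda,r)<2\tau^2s^2/\sigma^2$. Then $|\lambda_\ell-r_\ell|<s(\tilde\mu-\lambda_\ell)$ for all $\ell$.

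Choose $j\ne a^*$ with $\lambda_j=\max_\ell\lambda_\ell$. Since $\pi_j\ge1/K$, we have $\tilde\mu-\lambda_j\le2\tau\sqrt K$. Also

$$r_{a^*}<(1-s)\lambda_{a^*}+s\tilde\mu\le\lambda_j+s(\tilde\mu-\lambda_j),\qquad r_j>\lambda_j-s(\tilde\mu-\lambda_j).$$

Hence $\Delta\le r_{a^*}-r_j<4s\tau\sqrt K\le\Delta$, a contradiction.

**(c)** For softmax backups, $\pi_\ell(\lambda)=e^{\lambda_\ell/\tau}/\sum_ie^{\lambda_i/\tau}$. For small $\tau$, the action above the largest leaf mean is the unique $a^*$.

Setting the coordinates of $r$ in $S$ to zero gives a point of $\mathrm{Alt}(r)$ with $\pi_S\le Ke^{-r_{\rm alt}/\tau}$. No coordinate moves by more than $1$, which proves the upper bound.

For the lower bound, every $\lambda\in\mathrm{Alt}(r)$ has $\pi_S\le1/2$. So its highest leaf $j$ outside $S$ has $\pi_j\ge1/(2K)$. If $\lambda_j\ge r_{\rm alt}+\tau$, then $D(\lambda,r)\ge\tau^2/(4K\sigma^2)$. Otherwise $\sum_ie^{\lambda_i/\tau}\le2eKe^{r_{\rm alt}/\tau}$, so every leaf satisfies

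$$\pi_\ell(\lambda)\ge\frac{e^{-r_{\rm alt}/\tau}}{2eK},\qquad\lambda_\ell\le r_{\rm alt}+\tau\log(2eK).$$

For small $\tau$, the best leaf of $r$ has then moved by at least $\tau$. In both cases $D(\lambda,r)\ge\tau^2e^{-r_{\rm alt}/\tau}/(4eK\sigma^2)$, and the limit follows. ∎

## D Technical Lemmas

*Proof of Lemma 1.* (a) The normalizer $\mu$ is smooth in $q$ by the implicit function theorem. By the envelope theorem, the gradient of a backup is its maximizer, which is a strictly positive probability vector. The claims follow from the chain rule.

(b) The function $\Omega$ is bounded and vanishes at the vertices of the simplex. So a backup lies between $\max q$ and $\max q+\max\Omega$. Also $\max q<\mu\le\max q+\psi^{-1}(1/A)$. Take $C_0=H\max\Omega+\psi^{-1}(1/A)$.

(c) The normalizer is monotone in $q$ and commutes with adding constants, so it is 1-Lipschitz. Each argument $\mu-q_a$ is therefore 2-Lipschitz in $\lambda$. Since $\log\psi$ is $(1/\tau)$-Lipschitz, we may take $\kappa=2H/\tau$. Thus $|\partial_i\pi_\ell|\le\kappa\pi_\ell$. Symmetry of the Hessian of $V$ gives the bound $\kappa\pi_i$ as well. Take the geometric mean.

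(d) Apply (b) along the path to the leaf. For a highest leaf, $\Lambda$ never drops. If $\max\lambda\le R$ and the leaf is not low, every drop is at most $2R$. On the path to the highest low leaf $\ell$, each $\Lambda_v$ either lies in $[-R,R]$ or equals $\lambda_\ell$. So at most one drop exceeds $2R$, and no drop exceeds $R+|\lambda_\ell|$. ∎

*Proof of Lemma 2.* Let $g(y)=\tau\log(t/y)$ if $\alpha=1$, and $g(y)=\tau(t/y)^{1-\alpha}/(1-\alpha)$ otherwise. Uniformly as $y/t\to0$,

$$\psi^{-1}(y/(ct))\pm C=(c^{1-\alpha}+o(1))\,g(y).\tag{5}$$

The function $\nu$ is continuous, increasing, and homogeneous of degree one in $(m,y)$. Writing $y=mu(u-1)$ with $u>1$ gives $\nu_m(y)=mu^2$. For $\alpha<1$,

$$\nu_m(y)g(y)^2=\frac{\tau^2t^{2-2\alpha}m^{2\alpha-1}}{(1-\alpha)^2}\,h(u),\qquad h(u)=u^{2\alpha}(u-1)^{2\alpha-2}.\tag{6}$$

The minimum of $h$ is at $u_*=\alpha/(2\alpha-1)$, where (6) equals $2\sigma^2\Phi$. Note that $h(u_*)\le h(2)\le4$.

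(a) For $\alpha<1$, take $y_t=mu_*(u_*-1)$. For $\alpha=1$, take $y_t=m/\log(t/m)$, so that $\nu_m(y_t)\sim m$ and $g(y_t)\sim\tau\log(t/m)$. Since $B/m\to0$, the constant $B$ changes $\nu$ by a factor $1+o(1)$. Now apply (5) with $c=1$.

(b) We have $m\ll\Phi\ll t$. If $y>\sqrt{t\Phi}$, then $k(y)\ge y/2\gg\Phi$. For smaller $y$, (5) applies, and it suffices to show that $k(y)g(y)^2\ge(1-o(1))\,2\sigma^2\Phi$.

If $y\le Mm$, then $k(y)\ge(m'/m)\nu_m(y)$. For $\alpha<1$, the claim follows from (6). For $\alpha=1$, it follows from $\nu_m(y)\ge m$ and $g(y)\ge g(Mm)$.

If $Mm<y\le\sqrt{t\Phi}$, then $yg(y)^2$ is increasing on this range, so $k(y)g(y)^2\ge Mm\,g(Mm)^2/2$. For $\alpha<1$, this is the right side of (6) with $h(u)$ replaced by $M^{2\alpha-1}/2=4\ge h(u_*)$. For $\alpha=1$, it equals $(4+o(1))\,2\sigma^2\Phi$. ∎
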